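# A Short Convergence Proof for Heterogeneous Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients in federated learning make unequal amounts of local progress, the global model approaches a stationary point of a reweighted objective. Wang, Liu, Liang, Joshi and Poor proved this for smooth non-convex functions. The longest part of their proof bounds how far the local models drift from the global one. This paper replaces that part by one triangle inequality, applied at the worst local step in the root-mean-square norm. The whole proof then takes six displayed formulas and uses no recursion over local steps. It recovers the original theorem with smaller constants and a wider range of learning rates. It also covers proximal and momentum solvers, whose intermediate iterates the original proof does not describe correctly.

## 1 Introduction

In federated learning [2], a server trains a model with the help of clients that hold different data. In each round, every client takes several stochastic gradient steps from the current global model, and the server combines the results. The clients may differ both in how many steps they take and in which solver they use.

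**Convergence to a Surrogate Objective.** Wang et al. [1] describe such algorithms by a single update rule. Their main theorem [1, Theorem 1] gives the rate at which this rule approaches a stationary point of a surrogate objective. Their bound on objective inconsistency and their guarantee for FedNova both rest on it.

**The Cost of Bounding Client Drift.** The proof in [1, Appendix C] has more than fifty numbered lines. More than twenty of them bound the *client drift*, the distance between the local iterates and the global model. That argument and the other drift bounds reviewed in Section 2 work with squared norms. Every splitting of a sum then creates constants or inner sums, which have to be carried through all the local steps.

**Proposed Argument.** We regard each local gradient as a mini-batch gradient at the global model plus an error. Let $e$ be the largest root-mean-square error along a client's path. The triangle inequality gives
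$$e\le(\text{a mini-batch term})+\theta e,\qquad \theta\le\tfrac13 ,$$
and this is the entire drift analysis. A standard descent step finishes the proof. The result is Theorem 1 in Section 4. *Its complete proof is Appendix C, which uses no other result of this paper or of [1].*

## 2 System Model and Prior Work

**The Heterogeneous Setting.** There are $m$ clients with objectives $F_i:\mathbb R^d\to\mathbb R$, and the true objective is a convex combination $F=\sum_ip_iF_i$. In round $t$, client $i$ starts from the global model $x^{(t,0)}$. It computes stochastic gradients $g_i^{(t,k)}$ at local iterates $x_i^{(t,k)}$ for $0\le k<\tau_i$. The server then applies the rule of [1]:
$$x^{(t+1,0)}=x^{(t,0)}-\eta\tau_{\rm eff}\sum_{i=1}^m w_i\sum_{k=0}^{\tau_i-1}\frac{a_{i,k}}{\|a_i\|_1}\,g_i^{(t,k)} .\tag{1}$$
Here $\eta,\tau_{\rm eff}>0$, the weights $w_i\ge0$ sum to one, and each $a_i\in\mathbb R^{\tau_i}$ is non-negative and non-zero. The surrogate objective is $\widetilde F=\sum_iw_iF_i$. As in [1], the initial gap $\Delta=\widetilde F(x^{(0,0)})-\inf\widetilde F$ is finite. We measure the error by
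$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\widetilde F(x^{(t,0)})\|^2\ \ge\ \min_{0\le t<T}\mathbb E\|\nabla\widetilde F(x^{(t,0)})\|^2 .$$

**The Theorem of Wang et al.** Let $L$, $\sigma^2$ and $(\beta^2,\kappa^2)$ be the smoothness, variance and dissimilarity constants of Assumptions 1–3 in Section 4.2. Write $a_{i,-1}$ for the last entry of $a_i$, let $\bar\tau=\frac1m\sum_i\tau_i$, and put
$$A=m\tau_{\rm eff}\sum_i\frac{w_i^2\|a_i\|_2^2}{\|a_i\|_1^2},\quad B=\sum_iw_i\big(\|a_i\|_2^2-a_{i,-1}^2\big),\quad C=\max_i\|a_i\|_1\big(\|a_i\|_1-a_{i,-1}\big).\tag{2}$$
The theorem states that if $\eta=\sqrt{m/(\bar\tau T)}$ is small enough, then
$$\min_{t}\mathbb E\|\nabla\widetilde F(x^{(t,0)})\|^2=\mathcal O\!\left(\frac{\bar\tau/\tau_{\rm eff}}{\sqrt{m\bar\tau T}}+\frac{A\sigma^2}{\sqrt{m\bar\tau T}}+\frac{mB\sigma^2}{\bar\tau T}+\frac{mC\kappa^2}{\bar\tau T}\right),\tag{3}$$
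where $\mathcal O$ hides $L$ and $\Delta$. The appendix of [1] gives an explicit form. There, "small enough" means
$$\eta L\tau_{\rm eff}\le\tfrac12,\qquad 4(1+2\beta^2)\,\eta^2L^2C\le1,\tag{4}$$
and the conclusion for every such $\eta$ is
$$\mathcal E_T\le\frac{4\Delta}{\eta\tau_{\rm eff}T}+\frac{4\eta LA\sigma^2}{m}+6\eta^2L^2B\sigma^2+12\eta^2L^2C\kappa^2 .\tag{5}$$
All statements about [1] refer to its arXiv version of July 2020.

**Earlier Bounds on Client Drift.** Wang et al. bound a weighted sum of squared drifts by the gradients at the local iterates. They then bound those gradients by the drifts and solve the resulting inequality. Their estimate is reused in [9]. The framework is extended to minimax problems in [7] and, through six lemmas, to unreliable communication in [8].

For plain SGD, Karimireddy et al. [4] and Reddi et al. [5] derive a one-step recursion and unroll it. A compact recent argument, also for plain SGD, is that of Morishita [6, Lemma D.10], who states a bound and verifies it by induction on the local step.

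**Ideas Used from Earlier Work.** Our server step is the usual descent argument for non-convex SGD [14], in the form used for biased gradients in [1] and [10, Section 4.1]. Bounding a maximum by a fraction of itself is the classical a priori estimate for short-time solutions of differential equations.

Self-bounding drift inequalities also occur in work on random reshuffling [11, 12]. The closest to ours is that of Yu and Li [11]. They split off the gradients at the starting point, as we do, and then estimate sums of squares. The contribution here is to apply this splitting to the worst step before squaring, which removes the remaining drift calculations.

## 3 A Case Study on the Role of the Local Path

Rule (1) says how the gradients are combined, but not where they are evaluated. Any proof needs this information. The proof in [1, Appendix C.5] uses the formula
$$x_i^{(t,k)}=x^{(t,0)}-\eta\sum_{s<k}a_{i,s}\,g_i^{(t,s)} .$$
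This is exact for SGD with any schedule of local learning rates. It is not exact for momentum SGD. Nor is it exact for FedProx [3], which adds $\frac\mu2\|x-x^{(t,0)}\|^2$ to each local objective. A quadratic example shows that the difference can matter.

**Lemma 1 (The Explicit Bound Depends on the Local Path).** *Let $F_1(x)=\frac32x^2+x$ and $F_2(x)=\frac12x^2-x$, with $w_1=w_2=\frac12$ and $\tau_{\rm eff}=1$. Let each client take two FedProx steps with exact gradients and $\eta\mu=1$. Then Assumptions 1–3 hold, and (4) holds for $\eta\le\frac16$. However, for $x^{(0,0)}=\eta/(2-5\eta)$, inequality (5) fails whenever $\eta T>1$.*

The proof is in Appendix A. The example does not contradict the rate (3), which we prove for this solver too. It does show that an explicit bound has to take the local path into account.

## 4 Simplified Analysis of Heterogeneous Federated Optimization

### 4.1 Linear Local Solvers

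We call a local solver *linear* if
$$x_i^{(t,k)}=x^{(t,0)}-\eta\sum_{s<k}c_{i,k,s}\,g_i^{(t,s)},\qquad 0\le k<\tau_i,\tag{6}$$
for deterministic real coefficients $c_{i,k}=(c_{i,k,s})_{s<k}$. The coefficients may have either sign and need not be related to $a_i$. As we recall, the journal version [13] of [1] also uses step-dependent coefficients, under further conditions, so we claim no novelty for this description.

The path enters the analysis only through
$$\widehat B_i=\max_{k<\tau_i}\|c_{i,k}\|_2^2,\qquad \widehat B=\sum_iw_i\widehat B_i,\qquad \widehat C=\max_i\max_{k<\tau_i}\|c_{i,k}\|_1^2 .\tag{7}$$

**Earlier Solvers as Special Cases.** Every solver listed in [1, Section 4.1] is linear. The following bounds are checked in Appendix B.

- **SGD with a constant or decayed learning rate.** Here $c_{i,k,s}=a_{i,s}$, which is the case treated by the proof in [1]. We have $\widehat B\le B$ and $\widehat C\le C$.
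- **Momentum SGD.** Here $0\le c_{i,k,s}\le a_{i,s}$, and again $\widehat B\le B$ and $\widehat C\le C$.
- **Proximal SGD.** With $\alpha=\eta\mu<1$, we have $\widehat B\le B/(1-\alpha)^2$ and $\widehat C\le C/(1-\alpha)$.

Taking $\eta\mu\le\frac14$ in the proximal case, all of them satisfy
$$\widehat B\le2B,\qquad\widehat C\le\tfrac43C.\tag{8}$$

### 4.2 Convergence Guarantee for Smooth Non-Convex Objectives

The assumptions are those of [1].

**Assumption 1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Gradient Noise).** Each query uses a fresh, independent mini-batch. Given all mini-batches drawn before it, $g_i^{(t,k)}-\nabla F_i(x_i^{(t,k)})$ has mean zero and mean squared norm at most $\sigma^2$.

**Assumption 3 (Dissimilarity).** There are $\beta\ge1$ and $\kappa\ge0$ such that $\sum_iw_i\|\nabla F_i(x)\|^2\le\beta^2\|\nabla\widetilde F(x)\|^2+\kappa^2$ for all $x$.

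We need Assumption 3 only for the weights that appear in (1).

**Theorem 1 (Convergence for Every Linear Solver).** *Let the iterates follow (1) and (6), and let Assumptions 1–3 hold. If*
$$\eta L\tau_{\rm eff}\le\tfrac12,\qquad(1+2\beta)\,\eta L\sqrt{\widehat C}\le1,\tag{9}$$
*then for every $T\ge1$,*
$$\mathcal E_T\le\frac{8\Delta}{3\eta\tau_{\rm eff}T}+\frac{8\eta LA\sigma^2}{3m}+3\eta^2L^2\big(\widehat B\sigma^2+\widehat C\kappa^2\big).\tag{10}$$

The main theorem of [1] follows by comparing constants, as shown in Appendix D.

**Corollary 1 (The Theorem of Wang et al.).** *Let the iterates follow (1) and (6), and let Assumptions 1–3 hold.*

*(a) If the solver satisfies (8), then (4) implies (5). In particular, (3) holds whenever $\eta=\sqrt{m/(\bar\tau T)}$ satisfies (4).*

*(b) For an arbitrary linear solver, (3) holds whenever $\eta=\sqrt{m/(\bar\tau T)}$ satisfies (9) and $\eta m\tau_{\rm eff}(\widehat B\sigma^2+\widehat C\kappa^2)\le\bar\tau$.*

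**Consistency with the Original Result.** Part (a) contains every case treated by the proof in [1], with the same learning rates and the same $A,B,C$. In those cases, (10) improves the constants $(4,4,6,12)$ to $(\frac83,\frac83,3,3)$.

The conditions in part (b) hold for all large $T$, provided that $\tau_{\rm eff}$ and the coefficients stay bounded. This includes FedProx with any $\eta\mu\in[0,1]$.

**Discussion: Which Steps Are Removed.** Each proof in the table uses smoothness and the orthogonality of the gradient noise. The last column lists the further steps it needs to bound the drift.

| Proof | Local path | Further steps |
|---|---|---|
| Wang et al. [1] | $c_{i,k,s}=a_{i,s}$ | Young's inequality twice, Jensen's inequality, two double-sum estimates, a bound on gradients at local iterates, and solving for a weighted sum |
| Karimireddy et al. [4], Reddi et al. [5] | plain SGD | a one-step recursion with a tuned Young parameter, unrolling, and an exponential estimate |
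| Morishita [6] | plain SGD | Young's and Jensen's inequalities, a candidate bound, and induction on $k$ |
| Appendix C.2 | any linear solver | the triangle inequality at the worst step, and division by $1-\theta$ |

Our argument never compares step $k+1$ with step $k$. For this reason, momentum and proximal terms require no extra work. The factor $1/(1-\theta)$ is also the best possible for linear solvers (Appendix F).

## 5 Consequences for the True Objective and FedNova

The other two theorems of [1] follow from the new bound in the same way as from the old one. The deductions are in Appendix E.

**Corollary 2 (Error in the True Objective).** *In Theorem 1, suppose that all $w_i>0$, and let $\chi^2=\sum_i(p_i-w_i)^2/w_i$. Then*
$$\min_{0\le t<T}\mathbb E\|\nabla F(x^{(t,0)})\|^2\le2\big[\chi^2(\beta^2-1)+1\big]\mathcal E_T+2\chi^2\kappa^2 .$$

**Corollary 3 (FedNova with Time-Varying Solvers).** *Take $w_i=p_i$, so that $\widetilde F=F$, and fix $\eta$ and $\tau_{\rm eff}$. Let $\tau_i$, $a_i$ and $c_{i,k}$ follow any deterministic schedule across rounds. If Assumptions 1–3 hold and every round satisfies (9), then (10) holds with $A,\widehat B,\widehat C$ replaced by their averages over the rounds.*

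## 6 Concluding Remarks

A round of heterogeneous local training is a mini-batch gradient step with an error, and one triangle inequality controls that error. This gives the convergence theorem of [1] without a recursion, an induction or a double sum over local steps. Like the original proof, the argument assumes that the coefficients do not depend on the sampled gradients. It does not address adaptive solvers or control variates carried between rounds.

## A Proof of Lemma 1: The Quadratic Example

We have $\widetilde F(x)=x^2$, $L=3$ and $\sigma=0$. Any convex combination $h$ of $F_1'(x)=3x+1$ and $F_2'(x)=x-1$ satisfies $|x|\le|h|+1$. Hence $|F_i'(x)|\le3|h|+4$, and Assumption 3 holds for all weights with $\beta^2=18$ and $\kappa^2=32$.

From $x$, the first local step leads to $y_i=x-\eta F_i'(x)$. Since $\eta\mu=1$, the second leads to $x-\eta F_i'(y_i)$. Thus $a_i=(0,1)$ and $B=C=0$, so (4) reduces to $\eta\le\frac16$. The server's direction is
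$$\tfrac12\big[(1-3\eta)(3x+1)+(1-\eta)(x-1)\big]=(2-5\eta)x-\eta .$$
It vanishes at the given starting point, so the model never moves and $\mathcal E_T=4\Delta>0$. The right side of (5) is $4\Delta/(\eta T)$, which is smaller when $\eta T>1$. ∎

## B Derivations for the Local Solvers

**SGD and Momentum SGD.** Suppose that $|c_{i,k,s}|\le a_{i,s}$. Since $s<k\le\tau_i-1$, the last entry of $a_i$ is never involved. Therefore $\|c_{i,k}\|_2^2\le\|a_i\|_2^2-a_{i,-1}^2$ and $\|c_{i,k}\|_1\le\|a_i\|_1-a_{i,-1}$, which give $\widehat B\le B$ and $\widehat C\le C$.

For SGD, $c_{i,k,s}=a_{i,s}$. For momentum $\rho\in[0,1)$, with the buffer reset in each round,
$$c_{i,k,s}=\sum_{j<k-s}\rho^j\le\sum_{j<\tau_i-s}\rho^j=a_{i,s}.$$

**Proximal SGD.** Put $q=1-\alpha\in(0,1]$. Each step multiplies the current displacement from $x^{(t,0)}$ by $q$ and then subtracts $\eta g_i^{(t,k)}$. So $c_{i,k,s}=q^{k-1-s}$ and $a_{i,s}=q^{\tau_i-1-s}$.

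Both norms of $c_{i,k}$ are largest for $c=c_{i,\tau_i-1}$. Moreover, $a_i=(qc,1)$ and $\|c\|_1\le\|a_i\|_1$. The claimed bounds follow from
$$q^2\|c\|_2^2=\|a_i\|_2^2-1,\qquad q\|c\|_1^2\le\|a_i\|_1\big(\|a_i\|_1-1\big).$$

## C Proof of Theorem 1: Convergence for Every Linear Solver

### C.1 Preliminaries

Fix a round $t$ and condition on all earlier rounds. Write $x=x^{(t,0)}$ and $u=\nabla\widetilde F(x)$. For a random vector $Z$, define the norm $\|Z\|_{\rm rms}=(\mathbb E\|Z\|^2)^{1/2}$. All second moments are finite, because a Lipschitz gradient grows at most linearly and there are finitely many steps.

Split each stochastic gradient as
$$g_i^{(t,k)}=\nabla F_i(x)+\xi_{i,k}+\delta_{i,k},\qquad \delta_{i,k}=\nabla F_i(x_i^{(t,k)})-\nabla F_i(x).\tag{11}$$
Then $\xi_{i,k}$ is the noise in Assumption 2. The noise vectors have mean zero, and any two are orthogonal in expectation, because the later one has mean zero given the earlier one. So for any deterministic vector $v$ and deterministic reals $b_{i,k}$,
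$$\Big\|v+\sum_{i,k}b_{i,k}\,\xi_{i,k}\Big\|_{\rm rms}^2\le\|v\|^2+\sigma^2\sum_{i,k}b_{i,k}^2 .\tag{12}$$

### C.2 Bounding the Error at the Worst Local Step

Let $\theta=\eta L\sqrt{\widehat C}$ and $e_i=\max_{k<\tau_i}\|\delta_{i,k}\|_{\rm rms}$, and let $k$ attain this maximum. By Assumption 1 and (6), $\|\delta_{i,k}\|\le\eta L\|\sum_{s<k}c_{i,k,s}\,g_i^{(t,s)}\|$. Insert (11), then use the triangle inequality and (12):
$$\begin{aligned}e_i&\le\eta L\Big\|\sum_{s<k}c_{i,k,s}\big(\nabla F_i(x)+\xi_{i,s}\big)\Big\|_{\rm rms}+\eta L\sum_{s<k}|c_{i,k,s}|\,\|\delta_{i,s}\|_{\rm rms}\\&\le\sqrt{\theta^2\|\nabla F_i(x)\|^2+\eta^2L^2\widehat B_i\sigma^2}+\theta e_i .\end{aligned}\tag{13}$$

Condition (9) says that $1-\theta\ge2\beta\theta$. As $\beta\ge1$, it also gives $1-\theta\ge\frac23$. Solve (13) for $e_i$, square, and average over the clients using Assumption 3:
$$\sum_iw_ie_i^2\le\frac{\theta^2\beta^2\|u\|^2+\eta^2L^2(\widehat B\sigma^2+\widehat C\kappa^2)}{(1-\theta)^2}\le\frac14\|u\|^2+\frac94\eta^2L^2\big(\widehat B\sigma^2+\widehat C\kappa^2\big).\tag{14}$$

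### C.3 Bounding the Server Step

The numbers $\lambda_{i,k}=w_ia_{i,k}/\|a_i\|_1$ are non-negative and satisfy $\sum_k\lambda_{i,k}=w_i$. Put $\delta=\sum_{i,k}\lambda_{i,k}\delta_{i,k}$ and $\xi=\sum_{i,k}\lambda_{i,k}\xi_{i,k}$. By convexity, $\mathbb E\|\delta\|^2\le\sum_iw_ie_i^2$. Also $\mathbb E\xi=0$, and (12) and (2) give $\mathbb E\|\xi\|^2\le A\sigma^2/(m\tau_{\rm eff})$.

With $\gamma=\eta\tau_{\rm eff}$, rule (1) reads $x^{(t+1,0)}=x-\gamma(u+\delta+\xi)$. Since $\widetilde F$ is $L$-smooth,
$$\begin{aligned}\frac{\widetilde F(x^{(t+1,0)})-\widetilde F(x)}{\gamma}&\le-\langle u,u+\delta+\xi\rangle+\frac{L\gamma}2\|u+\delta+\xi\|^2\\&\le-\langle u,u+\delta+\xi\rangle+\frac12\|u+\delta\|^2+L\gamma\|\xi\|^2\\&=-\frac12\|u\|^2+\frac12\|\delta\|^2-\langle u,\xi\rangle+L\gamma\|\xi\|^2 .\end{aligned}\tag{15}$$
The second line uses $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ and $L\gamma\le\frac12$. It holds for every outcome, so $\delta$ and $\xi$ may be correlated.

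### C.4 Summing over Rounds

Take the conditional expectation of (15) and insert (14):
$$\frac38\|u\|^2\le\frac{\widetilde F(x^{(t,0)})-\mathbb E\widetilde F(x^{(t+1,0)})}{\eta\tau_{\rm eff}}+\frac{\eta LA\sigma^2}{m}+\frac98\eta^2L^2\big(\widehat B\sigma^2+\widehat C\kappa^2\big).\tag{16}$$
Now take total expectations and average over $t=0,\dots,T-1$. The differences of function values sum to at most $\Delta$. Multiplying by $\frac83$ gives (10). ∎

## D Proof of Corollary 1: Recovering the Original Bounds

**(a)** By the Cauchy–Schwarz inequality, $(1+2\beta)^2\le3(1+2\beta^2)$. So (8) and (4) give
$$(1+2\beta)^2\eta^2L^2\widehat C\le4(1+2\beta^2)\,\eta^2L^2C\le1,$$
and (9) holds. Since $3\widehat B\le6B$ and $3\widehat C\le4C$, the bound (10) implies (5). For $\eta=\sqrt{m/(\bar\tau T)}$ we have
$$\frac1{\eta\tau_{\rm eff}T}=\frac{\bar\tau/\tau_{\rm eff}}{\sqrt{m\bar\tau T}},\qquad\frac\eta m=\frac1{\sqrt{m\bar\tau T}},\qquad\eta^2=\frac m{\bar\tau T},$$
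which turn (5) into (3).

**(b)** By the same identities, the first two terms of (10) give the first two terms of (3). The last term of (10) is at most $3L^2\eta\bar\tau/(m\tau_{\rm eff})$, which is $3L^2$ times the first term of (3). ∎

## E Proofs of Corollaries 2 and 3

These deductions are those of [1] and are included for completeness.

**Corollary 2.** Since $\sum_i(p_i-w_i)=0$, we have $\nabla F-\nabla\widetilde F=\sum_i(p_i-w_i)(\nabla F_i-\nabla\widetilde F)$. The Cauchy–Schwarz inequality and Assumption 3 give, at every point,
$$\|\nabla F-\nabla\widetilde F\|^2\le\chi^2\sum_iw_i\|\nabla F_i-\nabla\widetilde F\|^2\le\chi^2\big[(\beta^2-1)\|\nabla\widetilde F\|^2+\kappa^2\big].$$
Combine this with $\|\nabla F\|^2\le2\|\nabla\widetilde F\|^2+2\|\nabla F-\nabla\widetilde F\|^2$, take expectations at $x^{(t,0)}$, and average over $t$. ∎

**Corollary 3.** Inequality (16) concerns a single round, so it holds with that round's values of $A,\widehat B,\widehat C$. Average it over $t$ as in Appendix C.4. ∎

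## F Sharpness of the Client Estimate

Take one client with $F_1(x)=-\frac L2x^2$ and exact gradients. Let it run $\tau_1\ge2$ proximal steps with $\eta\mu=1$ and $\eta L<1$. Then $\widehat C=1$, $\theta=\eta L$, and $\delta_{1,k}=\theta\big(F_1'(x)+\delta_{1,k-1}\big)$ with $\delta_{1,0}=0$. Hence
$$e_1=\big(\theta+\theta^2+\dots+\theta^{\tau_1-1}\big)\,|F_1'(x)| .$$
As $\tau_1\to\infty$, this tends to $\frac{\theta}{1-\theta}|F_1'(x)|$, which is exactly the bound given by (13).
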